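# Same Gradient, Different Classifier: The Implicit Bias of Importance Weighting in Classification from Multiple Unlabeled Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly supervised methods are often justified by classifier consistency or by risk consistency, and the risk-consistent ones tend to do better in experiments. We study this gap in multi-class classification from multiple unlabeled datasets with positive class priors. With the cross entropy loss, the *classifier-consistent method* (CCM) and the *risk-consistent method* (RCM) have the same gradient, except that RCM freezes its importance weights during each training round. We show that this delay changes the learned classifier.

For linear and kernel models with an invertible Gram matrix, RCM with sufficiently long and fast-growing rounds converges in direction to the minimum-norm interpolant of the logarithms of the normalized priors. For generic priors, whenever CCM minimizes its loss, it converges in direction to the max-margin classifier for one hard label per dataset.

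We then compute the limiting test errors in high-dimensional Gaussian mixtures with orthogonal means, in explicit ranges of the signal strength. The error of such an RCM vanishes whenever the classes are spread differently over the datasets, so two datasets can suffice for any number of classes. CCM can be no better than guessing, even with an invertible prior matrix. The same separation holds for norm-minimizing two-layer ReLU networks. For linear models we also find the critical growth rate of the rounds and, in higher dimension, priors for which no stopping time rescues CCM.

## 1 Introduction

In *multi-class classification from multiple unlabeled datasets* (MCMU), a learner receives several unlabeled sets and the class priors of each set (Tang et al., 2022). Wei et al. (2024) proposed two methods for this problem. CCM maximizes the likelihood of the index of the set that contains each instance. RCM minimizes a supervised loss with importance weights computed from the current model. They observed that RCM is usually more accurate, especially with deeper models and random prior matrices, and attributed this to risk consistency and to the progressive purification of labels.

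The existing guarantees do not distinguish the test errors of the two methods. Indeed, RCM is an EM algorithm for the objective of CCM, and the two gradients agree whenever the weights are fresh. It is therefore unclear why they should learn different classifiers at all.

We answer this question for models that can fit their training data. Both methods then tend to assign every instance of a set to the same class, so neither purifies the labels. They differ in how fast the probabilities of the *other* classes go to zero. CCM tends to equalize these rates, which erases the numerical values of the priors. RCM with long rounds stores the priors in these rates. On a test point of the Gaussian mixture, the stored values average to a cross entropy, which is smallest at the true class.

Table 1: Limits of linear models in the Gaussian mixture, under the assumptions of Theorem 4.1. Here $A_{ij}$ is the probability that an instance of class $j$ lies in set $i$, and $\Gamma$ is the largest log-ratio within a row of $A$.

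| Training schedule | Limiting logit pattern on set $i$ | Class $y$ is learned |
|---|---|---|
| CCM, or RCM with rounds of fixed length | one-hot at $\arg\max_j A_{ij}$ | if it wins a vote of these hard labels |
| RCM, round $r$ of length $T_0e^{\lambda r}$, $\lambda<\Gamma$ | $\log A_{i\cdot}$, clipped at depth $\lambda$ | depending on $\lambda$ and $A$ |
| RCM with $\lambda>\Gamma$, or exact rounds | $\log A_{i\cdot}$ | whenever $A$ has distinct columns |

Our contributions are as follows. The class priors are assumed positive, and the results on CCM assume that no row of $A$ has ties.

- We determine the implicit bias of RCM with long, fast-growing rounds on every sample with an invertible Gram matrix. For slower geometric growth we obtain, under a sign condition, a family of limits that lies between margin maximization and minimum-norm interpolation (Theorem 3.3).
- We analyze the nonconvex CCM dynamics on the same samples from any starting point in the span of the data. We give a condition for global convergence and identify the limit (Theorem 3.2).
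- We derive the limiting test errors in a high-dimensional Gaussian mixture, for linear models trained by gradient flow and for globally optimized two-layer ReLU networks (Theorems 4.1 and 4.2).
- In this mixture, we show that the critical growth rate is sharp in the worst case and that early stopping does not close the gap. We also show that the limiting error of CCM on uniformly random priors approaches one when there are $k\to\infty$ classes and at most $k^{2-\varepsilon}$ sets (Section 4.2).

## 2 Related Studies and Problem Setting

This section reviews the closest work and fixes the notation.

### 2.1 Previous Studies on Consistent Methods

CCM extends surrogate set classification (Lu et al., 2021) and is an instance of forward correction (Patrini et al., 2017). Feng et al. (2020) compared a risk-consistent and a classifier-consistent method for partial labels and also found the former to be better. The analyses of Feng et al. (2020) and Wei et al. (2024) rest on uniform convergence, which gives no useful bound when the model can fit arbitrary labels.

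Feng et al. (2026) showed that, under memorization, forward correction collapses each training prediction to the class with the largest transition probability. This is the closest result to our analysis of CCM. We determine the function that the dynamics select off the training sample, and we show that freezing the weights selects a different one. The EM interpretation of RCM is due to Wei et al. (2024), and the gradient identity behind it is classical (Dempster et al., 1977).

### 2.2 Implicit Bias and Benign Overfitting

With hard labels, gradient descent on the cross entropy converges in direction to the max-margin classifier (Soudry et al., 2018). We borrow their device of tracking the distance to a logarithmically growing ray. Vanishing weight decay has a similar effect (Rosset et al., 2003; Wei et al., 2019). With *fixed* soft labels, training matches log-odds instead (Phuong & Lampert, 2019; Thrampoulidis, 2024), which describes a single exact round of RCM. In our setting the targets move, the rounds may be inexact, and the overall objective is nonconvex.

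Benign overfitting has been established for regression (Bartlett et al., 2020; Haas et al., 2023) and for labeled mixtures (Chatterji & Long, 2021; Frei et al., 2023). Wang et al. (2021) gave a sign condition under which the multi-class max-margin classifier interpolates its labels. That condition reappears below as a criterion for global convergence.

### 2.3 Multi-Class Classification from Multiple Unlabeled Datasets

There are $k\ge2$ classes and $m$ unlabeled sets. Set $i$ contains a fraction $\rho_i>0$ of the $n$ instances, drawn independently from $\sum_j\theta_{ij}\,p(x\mid y=j)$, where all $\theta_{ij}>0$. Instance $x_v$ has set index $\bar y_v$ and hidden class $y_v$. Define

$$\pi_j=\sum_i\rho_i\theta_{ij},\qquad A_{ij}=\rho_i\theta_{ij}/\pi_j .$$

The columns of $A$ are probability vectors. Conversely, every positive matrix with this property arises from some $(\theta,\rho)$ with uniform $\pi$.

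The *pseudo-label* of set $i$ is $\hat y(i)\in\arg\max_jA_{ij}$, and we write $\hat y_v=\hat y(\bar y_v)$. Let

$$\gamma_{ij}=\log\big(A_{i\hat y(i)}/A_{ij}\big),\qquad \Gamma=\max_{i,j}\gamma_{ij}.$$

We call $A$ *generic* if the entries within each row are distinct.

For a model $f:\mathcal X\to\mathbb R^k$, put $\eta_v(f)=\mathrm{softmax}(f(x_v))$. The CCM loss and the RCM weights, Eqs. (4) and (6) of Wei et al. (2024), simplify to

$$L(f)=-\sum_v\log\,(A\eta_v(f))_{\bar y_v},\qquad w_{vj}(f)=\frac{A_{\bar y_vj}\,\eta_{vj}(f)}{(A\eta_v(f))_{\bar y_v}},$$

where we drop the factor $1/n$. We write $R_y(f)$ for the test error of $\arg\max_jf_j$ on class $y$, and $R=\sum_y\pi_yR_y$.

## 3 The Implicit Bias of the Two Methods

In this section $f(x)=W\phi(x)$ for a feature map $\phi$ into a Hilbert space, and $\|f\|$ is the Frobenius norm of $W$. We assume that the Gram matrix $K_{uv}=\langle\phi(x_u),\phi(x_v)\rangle$ is invertible. All gradients lie in the space

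$$V=\Big\{\textstyle\sum_v\beta_v\,\phi(x_v)^\top:\ \beta_v\in\mathbb R^k,\ \sum_j\beta_{vj}=0\Big\}.$$

We write $\beta(f)\in\mathbb R^{n\times k}$ for the coefficients of $f\in V$. Training starts at any $f_0\in V$, such as zero or a CCM warm-up from zero.

- **CCM** is the gradient flow of $L$.
- **RCM** proceeds in rounds. Round $r$ starts at $f_r$ and runs the gradient flow of $-\sum_{v,j}w_{vj}(f_r)\log\eta_{vj}(f)$ for time $T_r$, which gives $f_{r+1}$. The round is *exact* if $T_r=\infty$.

A *code* is a matrix $M\in\mathbb R^{m\times k}$, and we always subtract from each row its mean. Let $u[M]$ be the unique element of $V$ with $u[M](x_v)=M_{\bar y_v\cdot}$ for all $v$. It is the minimum-norm interpolant of the code. We use the codes

$$M^0_{ij}=\mathbf 1[j=\hat y(i)],\qquad M^\lambda_{ij}=-\min(\gamma_{ij},\lambda),\qquad M^\infty_{ij}=\log A_{ij},$$

and write $u_\lambda=u[M^\lambda]$. After centering, $M^\lambda=M^\infty$ for $\lambda>\Gamma$. Finally, let $D(g,f)=\sum_v\mathrm{KL}(\eta_v(g)\,\|\,\eta_v(f))$.

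**Lemma 3.1.** *We have $w_v(f)=\eta_v(f+u_\infty)$. Round $r$ of RCM is the gradient flow of the convex function*

$$G_r(f)=L(f_r)+D(f_r+u_\infty,f)-D(f_r+u_\infty,f_r).$$

*Moreover, $G_r\ge L$, $G_r(f_r)=L(f_r)$ and $\nabla G_r(f_r)=\nabla L(f_r)$.*

Appendix A contains the proof. By this lemma, the two methods differ only in the age of the weights.

### 3.1 The Classifier-Consistent Method

Let $q_j=e_j-\frac1k\mathbf 1$. For a labeling $\ell\in[k]^n$, let $u^\ell\in V$ satisfy $u^\ell(x_v)=q_{\ell_v}$ for all $v$. Define the cone

$$\mathcal C^\ell=\{f\in V:\ \beta_{vj}(f)\le0\text{ whenever }j\ne\ell_v\}.$$

**Theorem 3.2.** *Let $A$ be generic and let $\tau>0$. Let $f_r$ be either CCM at time $r\tau$ or RCM with all $T_r=\tau$. Then there is a labeling $\ell$ such that $\eta_v(f_r)\to e_{\ell_v}$ for all $v$. The sequence $f_r/\log r$ is bounded, and each of its limit points $u$ satisfies*

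$$\|u-u^\ell\|\le\mathrm{dist}(u^\ell,\mathcal C^\ell),\qquad \beta_{v\hat y_v}(u)\ge0\ \text{ for all }v. \tag{1}$$

*(a) If $L(f_r)\to\inf L$, then $f_r/\log r$ converges to the max-margin classifier for the pseudo-labels, that is, to the least-norm $f$ with $f_{\hat y_v}(x_v)-f_j(x_v)\ge1$ for all $v$ and $j\ne\hat y_v$.*

*(b) If $\beta_{vj}(u^{\ell'})<0$ for every labeling $\ell'$, every $v$ and every $j\ne\ell'_v$, then $L(f_r)\to\inf L$ and $f_r/\log r\to u_0$.*

Appendix B contains the proof. The hypothesis of (b) is the condition of Wang et al. (2021), imposed on all labelings. By (a), successful optimization makes the limiting direction forget everything about the priors except the pseudo-labels.

### 3.2 The Risk-Consistent Method

For $\lambda>0$, let $\mathcal C_\lambda=\{f\in V:\ \beta_{vj}(f)\le0\text{ whenever }\gamma_{\bar y_vj}>\lambda\}$.

**Theorem 3.3.** *(a) With exact rounds, $f_r=f_0+r\,u_\infty$.*

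*(b) Let $\lambda>0$ differ from every $\gamma_{ij}$. Let $T_r=T_0e^{\lambda r}$ with $T_0\ge C\|u_\infty\|^2$, where $C$ depends only on $A$, $\lambda$ and $\max_v\|f_0(x_v)\|$. Then*

$$\limsup_{r\to\infty}\|f_r/r-u_\lambda\|\le\mathrm{dist}(u_\lambda,\mathcal C_\lambda). \tag{2}$$

*In particular, $f_r/r\to u_\lambda$ if $u_\lambda\in\mathcal C_\lambda$. If $\lambda>\Gamma$, then $f_r/r\to u_\infty$ with no further condition.*

Appendix C.1 contains the proof. We call the schedule in (b), with its conditions on $\lambda$ and $T_0$, *RCM with rate $\lambda$*.

When $u_\lambda\in\mathcal C_\lambda$, the KKT conditions show that $u_\lambda$ solves a hybrid problem. It has the least norm among models whose margins *equal* $\gamma_{ij}$ where $\gamma_{ij}<\lambda$ and are *at least* $\lambda$ elsewhere.

The rounds have to grow because the gradients shrink, and normalizing the gradient removes this need. A gradient curve of a convex function on $\mathbb R^N$ has length at most $C_N$ times its diameter (Manselli & Pucci, 1991). An exact round has diameter at most $2\|u_\infty\|$. Hence, under unit-speed gradient flow, a sufficiently long *fixed* refresh period already gives (a). For CCM, normalization only changes the speed along the same path.

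The code $M^\infty$ is useful because of the identity

$$(A^\top M^\infty)_{yy}-(A^\top M^\infty)_{yj}=\mathrm{KL}(A_{\cdot y}\,\|\,A_{\cdot j}). \tag{3}$$

For any distribution and any kernel, it reduces the analysis of the limit $u_\infty$ to ridgeless regression.

**Proposition 3.4.** *Suppose that $\kappa=\min_{y\ne j}\mathrm{KL}(A_{\cdot y}\|A_{\cdot j})>0$. Let $F(x)=\mathbb E[M^\infty_{\bar y\cdot}\mid x]$, and let $R^\star$ be the Bayes error. Then*

$$R(u_\infty)-R^\star\le\Pr\Big(1-\max_yp(y\mid x)>\frac{\kappa}{4\Gamma}\Big)+\frac8{\kappa^2}\,\mathbb E_x\|u_\infty(x)-F(x)\|^2 .$$

Appendix C.2 contains the proof. The first term is zero when labels are deterministic or uniformly close to it. The second is a multiple of the excess risk of minimum-norm regression.

## 4 Comparisons Between RCM and CCM

### 4.1 Setup

**Data.** Class $y$ has distribution $\mathcal N(\mu_y,I_d)$, where the means are orthogonal and have a common norm $\mu$. We fix $k,m,\theta,\rho$, let set $i$ have $\rho_in+O(1)$ instances, and let $n\to\infty$ with

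$$d/n\to\infty,\qquad n\mu^4/d\to\infty. \tag{4}$$

The parameter $S=n\mu^2/d$ measures how strongly the training instances of one class interact.

**Criterion.** We say that a method *follows the code $M$* if, for every class $y$:

- $R_y\to0$ when $y$ is the unique maximizer of row $y$ of $A^\top M$;
- $R_y\to1$ when $y$ is not a maximizer of that row.

The limit of training is taken first, as either a lim sup or a lim inf. Then $n\to\infty$, in probability.

By (3), a method that follows $M^\infty$ has vanishing error whenever $A$ has distinct columns. No rank condition is needed. For balanced classes, no method can do without distinct columns, since two classes with equal columns can be swapped without changing the law of the data.

### 4.2 Results

**Theorem 4.1.** *Assume (4) and let $\phi(x)=x$.*

*(a) RCM with exact rounds, or with rate $\lambda>\Gamma$, follows $M^\infty$.*

*(b) If $A$ is generic and $S$ is bounded, then CCM follows $M^0$. So does RCM with rounds of fixed finite length.*

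*(c) If $S\le1/k$, then RCM with rate $\lambda$ follows $M^\lambda$.*

For example, take

$$\theta=\begin{pmatrix}0.8&0.2\\0.4&0.6\end{pmatrix},\quad\rho=(\tfrac14,\tfrac34),\quad\text{so that}\quad A=\begin{pmatrix}0.4&0.1\\0.6&0.9\end{pmatrix}.$$

The classes are balanced, and $\theta$ is invertible and diagonally dominant. For bounded $S$, the error of CCM tends to $1/2$, while the error of RCM in (a) tends to $0$.

**Learned features.** Consider networks $f(x)=\sum_{s=1}^Jb_s\max(0,\langle\omega_s,x\rangle)$ with $b_s\in\mathbb R^k$, of any width $J\ge m$. Let $\|\vartheta\|^2=\sum_s(\|b_s\|^2+\|\omega_s\|^2)$.

**Theorem 4.2.** *Assume (4) and $S\to0$.*

*(a) Let RCM start at the zero network, and let each round return a least-norm global minimizer of its weighted loss. Then RCM follows $M^\infty$.*

*(b) Let $A$ be generic. Then the global minimizers of $L+\epsilon\|\vartheta\|^2$ follow $M^0$ as $\epsilon\downarrow0$.*

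**The critical rate.** For linear models, the condition $\lambda>\Gamma$ is sharp in the worst case.

**Corollary 4.3.** *Assume (4) and $S\le1/3$, and let $0<\lambda<\Gamma_0$. There is an invertible $3\times3$ matrix $A$ with $\Gamma<\Gamma_0$ for which RCM with rate $\lambda$ has $R_2\to1$.*

**Early stopping.** The advantage of RCM is not an effect of stopping at a better time.

**Theorem 4.4.** *Assume (4), $S\to0$ and $d/(n^2\log n)\to\infty$. There is an invertible $3\times3$ matrix $A$, with balanced classes, for which linear CCM started at zero satisfies $\inf_{t>0}R_2(f(t))\to1$ in probability.*

For the same matrix, RCM with exact rounds has vanishing error by Theorem 4.1(a).

**Random priors.** Wei et al. (2024) also use sets of equal size with $\theta_{ij}=U_{ij}/\sum_lU_{il}$, where the $U_{ij}$ are independent and uniform on $[0,1]$. For $m\ge2$, the matrix $A$ is then almost surely generic with distinct columns. A method that follows $M^\infty$ therefore has limiting error zero.

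**Proposition 4.5.** *Fix $\varepsilon\in(0,1)$ and let $k\to\infty$ with $2\le m\le k^{2-\varepsilon}$. For these random priors, the total $\pi$-mass of the classes that occur as pseudo-labels tends to zero in probability. Hence the limiting error of any method that follows $M^0$ tends to one.*

The proofs of these results are in Appendix D.

## 5 Conclusion

We showed that freezing the importance weights changes the implicit bias of overparameterized linear and kernel models in MCMU. In high-dimensional Gaussian mixtures, this can make the difference between vanishing error and the loss of entire classes.

Our dynamical results concern full-batch training, and our network results concern global optimizers. We do not analyze mini-batch Adam on deep networks, so we do not predict the benchmark accuracies of Wei et al. (2024). The test error of CCM for unbounded $S$ remains open.

## A Proof of Lemma 3.1 and Common Tools

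### A.1 Proof of Lemma 3.1

Adding $\log A_{\bar y_v\cdot}$ to the logits multiplies $\eta_v$ entrywise by $A_{\bar y_v\cdot}$ and renormalizes. This proves the first claim, and it shows that the weighted cross entropy differs from $G_r$ by a constant. By Jensen's inequality,

$$L(f)-L(f_r)=-\sum_v\log\sum_jw_{vj}(f_r)\frac{\eta_{vj}(f)}{\eta_{vj}(f_r)}\le\sum_{v,j}w_{vj}(f_r)\log\frac{\eta_{vj}(f_r)}{\eta_{vj}(f)}=G_r(f)-L(f_r).$$

Equality holds at $f_r$, so the gradients agree there. Both have coefficients $\eta_v(f_r)-w_v(f_r)$. $\square$

### A.2 Margin Coordinates and a Drift Lemma

In Appendices A–C, constants may depend on the sample, the priors, the schedule and $f_0$, but not on $r$.

Fix a labeling $\ell$. For each pair $p=(v,j)$ with $j\ne\ell_v$, define

$$E_p=(e_{\ell_v}-e_j)\phi(x_v)^\top,\qquad z_p(f)=\langle f,E_p\rangle=f_{\ell_v}(x_v)-f_j(x_v).$$

The $E_p$ form a basis of $V$, and for $f,g\in V$,

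$$\langle f,g\rangle=-\sum_{p=(v,j)}\beta_{vj}(g)\,z_p(f). \tag{5}$$

**Lemma A.1.** *Let $t_r>0$ and $s_r=\sum_{i<r}t_i\to\infty$. Suppose that*

$$\|\Delta_{r+1}\|^2\le\|\Delta_r\|^2-2t_r\langle\Delta_r,u\rangle+O(t_r),\qquad\langle\Delta_r,u'\rangle\ge-O(1).$$

*Then $\limsup\|\Delta_r\|/s_r\le\|u-u'\|$.*

*Proof.* Let $\delta=\|u-u'\|$. The hypotheses give $\|\Delta_{r+1}\|^2\le(\|\Delta_r\|+t_r\delta)^2+Ct_r$. After enlarging $C$, induction gives $\|\Delta_r\|\le\delta s_r+\sqrt{C(1+s_r)}$. $\square$

## B Proof of Theorem 3.2

For CCM, put $G_r=L$. In both cases, $f_{r+1}$ is obtained by running the flow of $G_r$ for time $\tau$, and $G_r$ has the last three properties of Lemma 3.1.

**Step 1: one round.** Let $\sigma(f)=\sum_v(1-\max_j\eta_{vj}(f))$ and $\sigma_r=\sigma(f_r)$. We claim that, uniformly on $V$,

$$\|\nabla L(f)\|\asymp\sigma(f),\qquad\|\nabla^2G_r(f)\|\le C\sigma(f),\qquad\sigma(f')\le e^{C\|f-f'\|}\sigma(f). \tag{6}$$

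Consider one instance, with row $a$ of $A$. Since $w\le C\eta$ entrywise and $w-\eta$ sums to zero, $\|w-\eta\|\le C(1-\max\eta)$. Conversely, since $a$ has distinct entries,

$$\langle w-\eta,a\rangle=\frac{\sum_{j,l}\eta_j\eta_l(a_j-a_l)^2}{2\langle a,\eta\rangle}\ge c\,(1-\max\eta).$$

This proves the first claim.

In the logits, the Hessian is $\Sigma(\eta)$ for RCM and $\Sigma(\eta)-\Sigma(w)$ for CCM, where $\Sigma(\eta)=\mathrm{diag}(\eta)-\eta\eta^\top$. This matrix is positive semidefinite with trace at most $2(1-\max\eta)$, which gives the second claim. The third holds because each $\log\eta_j$ is Lipschitz and $1-\max\eta=\min_j\sum_{l\ne j}\eta_l$.

Along the flow, $\frac{d}{dt}\nabla G_r=-\nabla^2G_r\,\nabla G_r$. The Hessian is bounded, so $\|\nabla G_r\|\asymp\sigma_r$ throughout round $r$. By (6), the gradient then changes by only $O(\sigma_r^2)$ during the round. Therefore

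$$f_{r+1}=f_r-\tau\nabla L(f_r)+O(\sigma_r^2),\qquad L(f_{r+1})\le G_r(f_{r+1})\le L(f_r)-c\sigma_r^2. \tag{7}$$

**Step 2: the rate.** Since $L\ge0$, (7) gives $\sigma_r\to0$ and $f_{r+1}-f_r\to0$. So each $\eta_v(f_r)$ converges to a single vertex $e_{\ell_v}$.

Let $\mathcal E_r=L(f_r)-\lim_sL(f_s)$. For large $r$ we have $0\le\mathcal E_r\le C\sigma_r$. Hence $\mathcal E_{r+1}\le\mathcal E_r-c\mathcal E_r^2$, and so $\mathcal E_r=O(1/r)$.

By (7), $\sum_{s=r}^{2r}\sigma_s^2=O(1/r)$, and Cauchy–Schwarz gives $\sum_{s=r}^{2r}\sigma_s=O(1)$. Thus $\|f_s-f_r\|=O(1)$ for $r\le s\le2r$, and (6) gives $\sigma_s\asymp\sigma_r$ on that range. In the margin coordinates of $\ell$, we conclude that

$$\sigma_r=O(1/r),\qquad\|f_r\|=O(\log r),\qquad z_p(f_r)\ge\log r-O(1). \tag{8}$$

**Step 3: the direction.** We have $-\nabla L(f_r)=\sum_pg_pE_p$, where $g_p=\eta_{vj}-w_{vj}$ and $|g_p|\le Ce^{-z_p(f_r)}$. For any $u\in V$ and $\Delta_r=f_r-u\log r$, (7) and (8) give

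$$\|\Delta_{r+1}\|^2=\|\Delta_r\|^2-\frac2r\langle\Delta_r,u\rangle+2\tau\sum_pg_pz_p(\Delta_r)+O\Big(\frac{\log r}{r^2}\Big). \tag{9}$$

Take $u=u^\ell$, whose margins all equal one. Then $z_p(\Delta_r)\ge-O(1)$ and $|g_p|\le Cr^{-1}e^{-z_p(\Delta_r)}$, so the sum in (9) is $O(1/r)$. By (5), $\langle\Delta_r,u'\rangle\ge-O(1)$ for each $u'\in\mathcal C^\ell$. Lemma A.1 with $t_r=1/r$ gives the first part of (1).

We always have $w_{v\hat y_v}\ge\eta_{v\hat y_v}$. By (7), the increments of $\beta_{v\hat y_v}(f_r)$ are therefore at least $-O(r^{-2})$. This gives the second part of (1).

**Step 4: parts (a) and (b).** The limit of $L(f_r)$ is $-\sum_v\log A_{\bar y_v\ell_v}$. It equals $\inf L$ exactly when $\ell=\hat y$.

For (a), let $u$ be the max-margin classifier. For large $r$ we have $0\le g_p\le Cr^{-1}e^{-z_p(\Delta_r)}$, so the sum in (9) is at most $O(1/r)$. By the KKT conditions, $u$ is a nonnegative combination of the $E_p$ with $z_p(u)=1$. Hence $\langle\Delta_r,u\rangle\ge-O(1)$ by (8), and Lemma A.1 applies with $u'=u$.

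For (b), we have $u^\ell\in\mathcal C^\ell$, so $f_r/\log r\to u^\ell$. If $\ell_v\ne\hat y_v$ for some $v$, then $\beta_{v\hat y_v}(u^\ell)<0$, which contradicts (1). So $\ell=\hat y$. $\square$

## C Proofs for the Risk-Consistent Method

### C.1 Proof of Theorem 3.3

Let $f_r^+=f_r+u_\infty$. Along the flow of a convex function $G$, we have $\frac d{dt}\frac12\|f-g\|^2\le G(g)-G(f)$ for every $g$, and $G(f)$ decreases. Integrating over round $r$ gives

$$\|f_{r+1}-g\|^2+2T_rD(f_r^+,f_{r+1})\le\|f_r-g\|^2+2T_rD(f_r^+,g). \tag{10}$$

With $g=f_r^+$, this yields

$$D(f_r^+,f_{r+1})\le\|u_\infty\|^2/(2T_r). \tag{11}$$

Letting $T_r\to\infty$ proves (a). We turn to (b).

**Step 1: a linear recursion.** Use the margin coordinates of the labeling $\hat y$. For $p=(v,j)$, put $\gamma_p=\gamma_{\bar y_vj}$ and $h_p(f)=e^{-z_p(f)/2}$. Then $h_p(f_r^+)=e^{-\gamma_p/2}h_p(f_r)$. The unit vector $\sqrt{\eta_v(f)}$ is the normalization of the vector with entry $1$ at $\hat y_v$ and entries $h_{(v,j)}(f)$ elsewhere.

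Let $H=1+\max_ph_p(f_0)$ and $\epsilon=4\sqrt k\,H^2\|u_\infty\|/\sqrt{2T_0}$. Choose the constant $C$ in the theorem so that

$$\epsilon\le\tfrac12\min(1,h_p(f_0))\,\big|e^{-\gamma_p/2}-e^{-\lambda/2}\big|\quad\text{for all }p.$$

Suppose that $h_p(f_r)\le H$ for all $p$. Then $\sqrt{\eta_{v\hat y_v}(f_r^+)}\ge1/(\sqrt kH)$. Since $\mathrm{KL}(\eta\|\eta')\ge\|\sqrt\eta-\sqrt{\eta'}\|^2$, (11) gives

$$\big\|\sqrt{\eta_v(f_{r+1})}-\sqrt{\eta_v(f_r^+)}\big\|\le\frac{\epsilon\,e^{-\lambda r/2}}{4\sqrt kH^2}.$$

In particular, $\sqrt{\eta_{v\hat y_v}(f_{r+1})}\ge1/(2\sqrt kH)$. Taking ratios of coordinates, we obtain

$$h_p(f_{r+1})=e^{-\gamma_p/2}h_p(f_r)+\xi_{p,r},\qquad|\xi_{p,r}|\le\epsilon\,e^{-\lambda r/2}. \tag{12}$$

If (12) holds in all rounds before $r$, then summing the geometric series gives

$$\big|h_p(f_r)-e^{-\gamma_pr/2}h_p(f_0)\big|\le\tfrac12\min(1,h_p(f_0))\,e^{-\min(\gamma_p,\lambda)r/2}. \tag{13}$$

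This implies $h_p(f_r)\le H$. By induction, (12) and (13) hold for every $r$.

**Step 2: a comparison ray.** Suppose first that $\gamma_p<\lambda$. By (12) and (13), $e^{\gamma_pr/2}h_p(f_r)$ converges to some $\alpha_p\ge h_p(f_0)/2$, and

$$h_p(f_r)=\alpha_pe^{-\gamma_pr/2}+O(e^{-\lambda r/2}).$$

If instead $\gamma_p>\lambda$, then $h_p(f_r)=O(e^{-\lambda r/2})$, and we put $\alpha_p=1$.

Define $\tilde f_0\in V$ by $h_p(\tilde f_0)=\alpha_p$. Let $\tilde f_r=\tilde f_0+ru_\lambda$ and $\Delta_r=f_r-\tilde f_r$. Then $h_p(\tilde f_r)=\alpha_pe^{-\min(\gamma_p,\lambda)r/2}$, so

$$z_p(\Delta_r)=O(1)\ \text{ if }\gamma_p<\lambda,\qquad z_p(\Delta_r)\ge-O(1)\ \text{ if }\gamma_p>\lambda. \tag{14}$$

For every $p$ we also have

$$|h_p(f_r^+)-h_p(\tilde f_{r+1})|=O(e^{-\lambda r/2}),\qquad h_p(f_r^+)=O(h_p(\tilde f_{r+1})).$$

The first bound gives $\|\sqrt{\eta_v(f_r^+)}-\sqrt{\eta_v(\tilde f_{r+1})}\|=O(e^{-\lambda r/2})$. The second gives $\eta_v(f_r^+)\le C\eta_v(\tilde f_{r+1})$ entrywise. Whenever $\eta\le C\eta'$,

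$$\mathrm{KL}(\eta\|\eta')\le\sum_j\frac{(\eta_j-\eta_j')^2}{\eta'_j}\le(1+\sqrt C)^2\|\sqrt\eta-\sqrt{\eta'}\|^2 .$$

Hence $T_rD(f_r^+,\tilde f_{r+1})=O(1)$.

**Step 3: the direction.** Taking $g=\tilde f_{r+1}$ in (10) gives

$$\|\Delta_{r+1}\|^2\le\|\Delta_r-u_\lambda\|^2+O(1)=\|\Delta_r\|^2-2\langle\Delta_r,u_\lambda\rangle+O(1).$$

By (5) and (14), $\langle\Delta_r,u'\rangle\ge-O(1)$ for each $u'\in\mathcal C_\lambda$. Lemma A.1 with $t_r=1$ proves (2). If $\lambda>\Gamma$, then $\mathcal C_\lambda=V$ and $u_\lambda=u_\infty$. $\square$

### C.2 Proof of Proposition 3.4

We have $F(x)=\sum_{y'}p(y'\mid x)(A^\top M^\infty)_{y'\cdot}$. Two entries in one row of $A^\top M^\infty$ differ by at most $\Gamma$. In particular, $\kappa\le\Gamma$.

Let $y$ be the Bayes label at $x$, and suppose that $\delta=1-p(y\mid x)\le\kappa/(4\Gamma)$. By (3), for every $j\ne y$,

$$F_y(x)-F_j(x)\ge(1-\delta)\kappa-\delta\Gamma\ge\kappa/2.$$

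So $u_\infty$ can disagree with $y$ at $x$ only if $\|u_\infty(x)-F(x)\|^2\ge\kappa^2/8$. The excess error is at most the probability of disagreement, and Markov's inequality finishes the proof. $\square$

## D Proofs of the Comparisons

All methods are equivariant under rotations, so we take $\mu_y=\mu e_y$. By (4), $\mu\to\infty$ and $\sqrt{n/d}=o(\min(S,1))$. From now on, constants do not depend on $n$, and estimates hold on an event whose probability tends to one.

Write the $n\times d$ data matrix as $X=[P,Z]$, where $P=\mu Y+Z_0$. Here $Y\in\{0,1\}^{n\times k}$ encodes the hidden classes, and $Z_0,Z$ have independent standard Gaussian entries. Let $Q=ZZ^\top$ and $\Pi=\mathrm{diag}(\pi)$. For a code $M$, let $B$ be the $n\times k$ matrix with rows $M_{\bar y_v\cdot}$. The law of large numbers and the standard singular value bounds for Gaussian matrices give

$$\|Z_0\|=O(\sqrt n),\quad\|Q/d-I\|\to0,\quad Y^\top Y/n\to\Pi,\quad Y^\top B/n\to\Pi A^\top M.$$

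The last limit is uniform over bounded sets of codes.

We have $K=PP^\top+Q$ and $\|PP^\top-\mu^2YY^\top\|/d=O(S/\mu)$. So for bounded $S$,

$$\|K/d-K_0\|\to0,\qquad K_0=I+\tfrac{\mu^2}dYY^\top,\qquad\|f\|\asymp\sqrt d\,\|\beta(f)\|_F\ \text{ on }V. \tag{15}$$

**Lemma D.1.** *Let $S_y=S\pi_y/(1+S\pi_y)$. Uniformly over bounded sets of codes, $f=u[M]$ satisfies*

$$f(\mu_y)/S_y=(A^\top M)_{y\cdot}+o(1),\qquad\|f\|=o(S_y).$$

*If $S$ is bounded and $\delta\le1$, the same holds for every $f\in V$ with $\|\beta(f)-\beta(u[M])\|_F\le\delta\sqrt n/d$, with an extra error $O(\delta)$ in the first relation.*

*Proof.* We have $\beta(u[M])=K^{-1}B$. The vectors $u[M](\mu_y)$ are the rows of

$$\mu P^\top K^{-1}B=(I+P^\top Q^{-1}P)^{-1}\mu P^\top Q^{-1}B=\big(I+S(\Pi+o(1))\big)^{-1}S\big(\Pi A^\top M+o(1)\big).$$

Also, $\|u[M]\|^2=\mathrm{tr}(B^\top K^{-1}B)=O(n/d)$, while $S_y\asymp\min(S,1)$. The stated change of coefficients changes $f(\mu_y)$ by at most $\mu\|P\|\delta\sqrt n/d=O(\delta S)$. By (15), it changes $\|f\|$ by $O(\sqrt{n/d})$. $\square$

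A test point of class $y$ is $\mu_y+\zeta$ with $\zeta\sim\mathcal N(0,I_d)$, and $\mathbb E\|f(\zeta)\|^2=\|f\|^2$. So a method follows $M$ if its normalized iterates eventually satisfy the two relations of Lemma D.1.

### D.1 Proof of Theorem 4.1

Part (a) follows from Theorem 3.3 and Lemma D.1.

For the other parts, let $B$ be any bounded $n\times k$ matrix whose rows sum to zero. Let $\bar B_y$ be its mean row over hidden class $y$, and let $\beta^\circ=K_0^{-1}B/d$. Inverting each block of $K_0$ gives

$$d\,\beta^\circ_v=B_v-\chi_{y_v}\bar B_{y_v},\qquad\text{where }0\le\chi_y\le S/(1+S). \tag{16}$$

By (15), $\|K^{-1}B-\beta^\circ\|_F=o(\sqrt n/d)$, uniformly in $B$.

For (c), let $B$ come from $M^\lambda$. After centering, every entry is at least $-\lambda$, and every clipped entry is at most $-\lambda/k$. Since $\chi_y\le1/k$, (16) shows that the model with coefficients $\beta^\circ$ lies in $\mathcal C_\lambda$. Hence $\mathrm{dist}(u_\lambda,\mathcal C_\lambda)=o(\sqrt{n/d})$. Now apply (2), (15) and Lemma D.1.

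For (b), let $\ell$ be the labeling of Theorem 3.2, and let $B_v=q_{\ell_v}$. Every entry of $\bar B_y$ is at least $-1/k$, so

$$d\,\beta^\circ_{vj}\le-\frac1{k(1+S)}\qquad\text{for }j\ne\ell_v.$$

Hence $\mathrm{dist}(u^\ell,\mathcal C^\ell)=o(\sqrt{n/d})$. By (1) and (15), every limit point $u$ of $f_r/\log r$ satisfies $\|\beta(u)-\beta^\circ\|_F^2=o(n/d^2)$.

If $\ell_v\ne\hat y_v$, then $\beta_{v\hat y_v}(u)\ge0$ forces instance $v$ to contribute at least $(dk(1+S))^{-2}$ to this squared norm. So there are only $o(n)$ such instances. It follows that $\|\beta(u)-\beta(u_0)\|_F=o(\sqrt n/d)$, and Lemma D.1 applies. $\square$

### D.2 Proof of Theorem 4.2

Here $\|K/d-I\|\to0$. Call a network *minimal* if it has the least norm subject to some constraint on its training margins. A minimal network has centered $b_s$. By rescaling neurons, it also minimizes $N(f)=\sum_s\|b_s\|\|\omega_s\|$ under the same constraint.

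**Step 1: minimal networks average their training logits.** Let $f$ be minimal with $N(f)=O(\sqrt{n/d})$. Put $g_s=X\omega_s$ and $h_s=\max(g_s,0)$. The vector $\omega_s$ has the least norm among those with activations $h_s$, and $X^\top K^{-1}h_s$ is one of them. Hence

$$\omega_s=X^\top K^{-1}g_s,\qquad g_s^\top K^{-1}g_s\le h_s^\top K^{-1}h_s.$$

Since $\|g_s\|^2=\|h_s\|^2+\|g_s-h_s\|^2$, it follows that, uniformly in $s$,

$$\|g_s-h_s\|=o(\|g_s\|),\qquad\|g_s\|=(1+o(1))\sqrt d\,\|\omega_s\|.$$

Using $Xe_y=\mu Ye_y+O(\sqrt n)$, we get

$$\langle\omega_s,\mu_y\rangle=\frac{\mu^2}d\sum_{v:y_v=y}h_{sv}+o\big(\mu^2\sqrt{n/d}\big)\|\omega_s\|.$$

The main term is nonnegative, and the ReLU is $1$-Lipschitz. Summing over the neurons gives

$$\mathbb E_\zeta\Big\|f(\mu_y+\zeta)-\frac{\mu^2}d\sum_{v:y_v=y}f(x_v)\Big\|\le N(f)\Big(o\big(\mu^2\sqrt{n/d}\big)+1\Big)=o(S). \tag{17}$$

**Step 2: RCM.** Any code $M$ is realized with one neuron per set. Take $\omega_i=X^\top K^{-1}\mathbf 1_{\{v:\bar y_v=i\}}$ and $b_i=M_{i\cdot}$. For a fixed code, this network has $N=O(\sqrt{n/d})$.

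By induction, the global minimizers from which $f_r$ is chosen are exactly the networks whose centered training logits are $rM^\infty_{\bar y_v\cdot}$. By homogeneity, $f_r/r$ is a minimal network for $M^\infty$. By (17), its output on class $y$ is $S\pi_y(A^\top M^\infty)_{y\cdot}+o(S)$ in mean. This proves (a).

**Step 3: CCM selects max-margin networks.** We use the argument of Rosset et al. (2003), with the sample fixed. Let $z$ be the smallest pseudo-label margin of a network. For $z\ge0$ we have $L-\inf L\asymp e^{-z}$, with constants that depend on the sample.

Let $\vartheta_\epsilon$ be a regularized minimizer. Its loss tends to $\inf L$, so its margin $z_\epsilon$ tends to infinity. Let $N_*$ be the least squared norm of a network with margin one. Rescale that network to have norm $\|\vartheta_\epsilon\|$. Its loss is then at least that of $\vartheta_\epsilon$, which gives $z_\epsilon\ge\|\vartheta_\epsilon\|^2/N_*-O(1)$.

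So $\vartheta_\epsilon/\sqrt{z_\epsilon}$ is bounded, and each of its limit points is minimal subject to all $z_p\ge1$. Let $f$ be such a network.

**Step 4: its margins are nearly all one.** Let $I_j=\{v:\hat y_v=j\}$ and $n_j=|I_j|$. Sums over $j$ run over the nonempty $I_j$, for which $n_j\asymp n$. Put $\varsigma=\|q_j\|=\sqrt{1-1/k}$. Comparison with the network that has one neuron per pseudo-label gives $N(f)=O(\sqrt{n/d})$ and

$$\sum_s\|b_s\|\|h_s\|\le(1+o(1))\,\varsigma\sum_j\sqrt{n_j}.$$

Let $t_{sj}=n_j^{-1/2}\sum_{v\in I_j}h_{sv}\ge0$. Then $\sum_jt_{sj}^2\le\|h_s\|^2$. Distinct $q_j$ have negative inner products, so $\|\sum_jt_{sj}q_j\|\le\varsigma\|h_s\|$. Therefore

$$\sum_v\frac{\langle f(x_v),q_{\hat y_v}\rangle}{\sqrt{n_{\hat y_v}}}=\sum_s\Big\langle b_s,\sum_jt_{sj}q_j\Big\rangle\le(1+o(1))\,\varsigma^2\sum_j\sqrt{n_j}.$$

On the other hand, $\langle f(x_v),q_{\hat y_v}\rangle=\varsigma^2+\frac1k\sum_{l\ne\hat y_v}(z_{(v,l)}-1)$. Hence $\sum_p(z_p-1)=o(n)$, and every term is nonnegative. Thus $\sum_v\|f(x_v)-q_{\hat y_v}\|=o(n)$.

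By (17), the output of $f$ on class $y$ is $S\pi_y(A^\top M^0)_{y\cdot}+o(S)$ in mean. This mean deviation is continuous in the parameters, so the estimate also holds for $\vartheta_\epsilon/\sqrt{z_\epsilon}$ with $\epsilon$ small. This proves (b). $\square$

### D.3 Proof of Corollary 4.3

Choose $a<a'<\frac12$ with $\lambda<\log\frac1{2a'}<\log\frac1{2a}<\Gamma_0$. Start with the two rows $(a,a',\frac12)$ and $(1-a,1-a',\frac12)$. For this matrix, $\Gamma=\log\frac1{2a}$.

In the first row of $M^\lambda$, classes 1 and 2 are both clipped and have equal entries. In the second row, class 1 has the strictly larger entry. Hence $(A^\top M^\lambda)_{21}>(A^\top M^\lambda)_{22}$.

Splitting the second row of $A$ into two equal halves changes neither $\Gamma$ nor $A^\top M^\lambda$, and both are continuous in $A$. A small generic perturbation among column-stochastic matrices therefore keeps both strict inequalities, makes $A$ invertible, and makes every $\gamma_{ij}$ differ from $\lambda$. Now apply Theorem 4.1(c). $\square$

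### D.4 Proof of Theorem 4.4

Consider the generic matrix

$$A^\circ=\begin{pmatrix}0.2&0.6&0.7\\0.4&0.2&0.15\\0.4&0.2&0.15\end{pmatrix},\qquad\text{for which}\qquad A^\circ_{\cdot2}=\tfrac15A^\circ_{\cdot1}+\tfrac45A^\circ_{\cdot3}.$$

We prove the claim for every column-stochastic $A$ close enough to $A^\circ$. These include invertible matrices.

**Step 1: a single instance.** Let $\psi_i(t)\in\mathbb R^3$ solve $\dot\psi_i=w-\eta$ with $\psi_i(0)=0$, for one instance with row $i$ of $A^\circ$. View $\psi(t)$ as a code. We have

$$\frac d{dt}e^{-\psi_{ij}}=\frac{1-A^\circ_{ij}/(A^\circ\eta)_i}{\sum_le^{\psi_{il}}}.$$

So for $t>0$, $e^{-\psi_{ij}(t)}$ is a strictly decreasing affine function of $A^\circ_{ij}$, with coefficients that do not depend on $j$. Strict convexity of $-\log$ gives $\psi_{i2}<\frac15\psi_{i1}+\frac45\psi_{i3}$. Hence the continuous function

$$\Psi(t)=\frac{\max_{j\ne2}(A^{\circ\top}\psi(t))_{2j}-(A^{\circ\top}\psi(t))_{22}}{\log(1+t)}$$

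is positive on $(0,\infty)$.

As $t\to0$, $\psi_{ij}/t\to A^\circ_{ij}/\sum_lA^\circ_{il}-\frac13$, which gives $\Psi\to1/75$. As $t\to\infty$, Theorem 3.2(b) with $n=1$ gives $\psi_i/\log t\to q_{\hat y(i)}$, so $\Psi\to0.6$. Therefore $\inf\Psi>0$.

**Step 2: stability for all time.** Rescale time by $d$ and put $b=d\beta$. Then $\dot b_v=w_v-\eta_v$, and the training logits are $F=(K/d)b$. Suppose that $\|A-A^\circ\|\le\epsilon$ and that every row of $K/d-I$ has $\ell_1$ norm at most $\epsilon$. We claim that for each $\delta>0$ there is an $\epsilon>0$, independent of $n$, such that

$$\max_v\|b_v(t)-\psi_{\bar y_v}(t)\|\le\delta\log(1+t)\quad\text{for all }t>0. \tag{18}$$

On any fixed interval $[0,T]$, Grönwall's inequality bounds the left side by $C_T\epsilon t$.

For large times, use the margins $z_p$ of the pseudo-labels and the coefficients $g_p=\eta_{vj}-w_{vj}$. There is a constant $z_0$ such that $ce^{-z_p}\le g_p\le Ce^{-z_p}$ whenever all margins exceed $z_0$. By Step 1 and the Grönwall bound, they do so at some fixed time $t_0\ge1$, provided that $\epsilon$ is small. While this remains true,

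$$\dot F_v=\sum_{j\ne\hat y_v}g_{(v,j)}(e_{\hat y_v}-e_j)+O(\epsilon\max_pg_p).$$

So for small $\epsilon$, the smallest margin $z$ satisfies $\dot z\ge c'e^{-z}$ almost everywhere. It therefore stays above $z_0$, and $z\ge\log t-C$. It follows that $g_p\le C/t$ and $\|b_v\|\le C\log(1+t)$.

Let $\Delta_v=F_v-q_{\hat y_v}\log t$. For $t\ge t_0$,

$$\frac d{dt}\frac{\|\Delta_v\|^2}2=\sum_{j\ne\hat y_v}\Big(g_{(v,j)}-\frac1{3t}\Big)(z_{(v,j)}-\log t)+O\Big(\frac{\epsilon\|\Delta_v\|}t\Big)\le\frac{C+C\epsilon\log(1+t)}t.$$

Hence $\|\Delta_v\|^2\le C\log(1+t)+C\epsilon\log^2(1+t)$. We also have $\|F_v-b_v\|\le C\epsilon\log(1+t)$ and $\psi_i/\log t\to q_{\hat y(i)}$. Choosing first $T$ large and then $\epsilon$ small proves (18).

**Step 3: test error.** Entrywise Gaussian concentration bounds the $\ell_1$ norm of each row of $K/d-I$ by $S+O(n\sqrt{\log n/d})=o(1)$. So (18) holds with probability tending to one. Apply Lemma D.1 to $f(t)/\log(1+t)$ and the bounded family of codes $\psi(t)/\log(1+t)$. If $\delta$ and $\epsilon$ are small compared with $\inf\Psi$, then $R_2(f(t))\to1$ uniformly in $t$. $\square$

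### D.5 Proof of Proposition 4.5

All estimates here hold with probability tending to one as $k\to\infty$.

Let $s_i=\sum_jU_{ij}$. By Hoeffding's inequality, $|s_i-k/2|\le\sqrt k\log k$ for every $i$, and so every $\pi_j\le3/k$. It therefore suffices to show that only $o(k)$ classes are pseudo-labels. This is immediate if $m\le\sqrt k$, so assume that $m>\sqrt k$.

Let $\xi_j=m^{-1/2}\sum_i(U_{ij}-\frac12)$. Then

$$k\pi_j=\frac1m\sum_i\frac k{2s_i}+\frac{2\xi_j}{\sqrt m}+\frac1m\sum_i\Big(U_{ij}-\frac12\Big)\Big(\frac k{s_i}-2\Big).$$

The first term is $1+o(1)$ and does not depend on $j$. In the last term, replacing $s_i$ by $s_i-U_{ij}$ costs $O(1/k)$. Conditionally on the other columns, Hoeffding's inequality then bounds that term by $O(\log^2k/\sqrt{mk})$. By a union bound, the last term is $o(m^{-1/2})$ for all $j$ at once.

Fix $a>0$ and let $\delta=k^{-1+\varepsilon/4}=o(m^{-1/2})$. For a given row $i$, the events

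$$\{U_{ij}\ge1-\delta,\ \xi_j\le-a-1\},\qquad j\in[k],$$

are independent. By the central limit theorem for the other entries of column $j$, each has probability at least $c_a\delta$. So with probability at least $1-m\exp(-c_ak^{\varepsilon/4})$, every row $i$ has such a $j$.

Now let $y$ be any class with $\xi_y\ge-a$. Then $\pi_y/\pi_j\ge1+m^{-1/2}$, and therefore

$$\frac{U_{ij}}{\pi_j}\ge\frac{(1-\delta)(1+m^{-1/2})}{\pi_y}>\frac{U_{iy}}{\pi_y}.$$

This says that $A_{ij}>A_{iy}$, so $y$ is not the pseudo-label of any set.

By Chebyshev's inequality, the expected number of classes with $\xi_y<-a$ is at most $k/(12a^2)$. Letting $a\to\infty$ proves the first claim. A class $y$ that is never a pseudo-label does not maximize row $y$ of $A^\top M^0$, which proves the second. $\square$
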